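# Polynomial-Time Simulation of Randomly Initialized Quantum Generators against Arbitrary Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit can avoid barren plateaus when its observable has exponentially many Pauli terms, as happens in a quantum Generative Adversarial Network (qGAN) with a classical discriminator. Such losses have been proposed as a way to combine trainability with classical hardness. At the inverse-polynomial precision needed for training, the best general simulation guarantee is quasi-polynomial. In this work, we give a polynomial-time classical algorithm for randomly initialized circuits and *arbitrary* observables. It covers hardware-efficient circuits of any depth and connectivity, as well as circuits with arbitrary Clifford layers and boundedly many rotation layers, and it needs no $t$-design assumption. Without seeing the observable, it outputs $\mathrm{poly}(1/\varepsilon)$ weighted stabilizer states that reproduce any bounded loss with root-mean-square error $\varepsilon$. The initial loss and gradients of a qGAN can therefore be estimated from black-box calls to its discriminator. We also prove that truncation to a fixed set of Pauli strings cannot achieve this: it can require $n^{\Omega(\log n)}$ strings even when there is no barren plateau.

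## 1 Introduction

A variational quantum algorithm is only useful if its loss can be resolved on a quantum computer and cannot be computed on a classical one. The first requirement excludes barren plateaus [2]. Cerezo et al. [3] observed that the known ways of meeting it tend to violate the second, because they confine the loss to a polynomially large subspace of operators.

Letcher, Woerner and Zoufal [1] identified a natural way around this tension. They proved that Pauli terms contribute independently to the loss variance. For a shallow circuit, one local term therefore rules out a barren plateau, however many global terms accompany it. They also proved that a neural discriminator induces such a *mixed* observable. They noted that a circuit which is simulable for local observables need not be simulable for mixed ones, and left the simulability of their circuit class open.

The standard methods do not settle this question. Sampling from the circuit is believed to be hard, already at small depth. Expanding the discriminator in the Pauli basis leaves $n^{O(\log(1/\varepsilon))}$ relevant terms at precision $\varepsilon$ [4]. This is superpolynomial when gradients have inverse-polynomial size.

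Our work makes two contributions. First, we prove that mixed observables give no superpolynomial advantage at initialization, for two broad families of circuits (Theorem 1). The algorithm never expands the observable. It adds noise until the circuit can be sampled classically, and then removes the noise by extrapolation. The main difficulty is to place the noise so that it disconnects a circuit of arbitrary geometry while acting only $O(\log(1/\varepsilon))$ times on the Pauli paths that matter. For qGANs, the result covers every fixed discriminator, and also trained discriminators of bounded kernel norm (Corollary 2).

Second, we prove that polynomial Pauli subspaces do not explain this result (Theorem 2). They can miss most of the variance of a loss without barren plateaus, even for a single-qubit observable.

Section 2 gives background and related work. Section 3 states the results and their limitations, and Section 4 concludes. All proofs are in the appendices.

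## 2 Background

### 2.1 Variational Quantum Algorithms

We consider losses
$$\mathcal L(\theta)=\mathrm{Tr}\big(U(\theta)\rho U^\dagger(\theta)H\big),\qquad H=\sum_\alpha c_\alpha P_\alpha ,$$
on $n$ qubits, where the $P_\alpha$ are Pauli strings. The circuit belongs to the class $\mathcal U$ of [1]. It consists of Clifford gates and Pauli rotations $R_P(\theta_j)=e^{-i\theta_jP/2}$, and it starts with two *initial layers* that rotate every qubit about two different axes. The angles are independent and uniform on $[-\pi,\pi]$. We write $\|H\|$ for the operator norm and $|U|$ for the number of gates.

### 2.2 Barren Plateaus and Simulation

We call a loss *free of barren plateaus* if $\mathrm{Var}_\theta[\mathcal L]\ge\|H\|^2/\mathrm{poly}(n)$. A quantum computer estimates $\mathcal L(\theta)$ to precision $\varepsilon\|H\|$ from $O(\varepsilon^{-2})$ measurements of $H$. As in [3, 4], a classical simulation receives $\theta$ and must reach the same precision for most $\theta$. To exclude a superpolynomial advantage, its running time must be polynomial in $1/\varepsilon$ as well as in $|U|$. We count arithmetic operations throughout.

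### 2.3 Related Work

The closest result is that of Angrisani et al. [4]. For circuits with locally scrambling layers, they estimate arbitrary observables in time $n^{O(\log(1/\varepsilon))}$ per layer, given the Pauli coefficients of $H$. Their analysis builds on the low-weight approximation of [5]. For our circuit families, we obtain polynomial time without Pauli coefficients or exact local scrambling.

Pauli-path methods give polynomial running times for several kinds of *noisy* circuits [6, 7]. Our circuits are noiseless. We use the known orthogonality of Pauli paths [7, 8], and the reduction of second moments to Clifford angles [1, 9].

Bravyi, Gosset and Movassagh [10] treat worst-case constant-depth circuits with product observables. Dunjko [11] estimates the mean score of a quantum generator from its parity moments, for instance when the score has polynomial Fourier $\ell_1$ norm. We assume no structure in the observable, but we average over angles.

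Several ingredients of our proof are borrowed. These are wire cutting [12], Richardson extrapolation of noise [13], classical shadows [14], and important cuts in graphs [15]. Adding artificial dissipation and extrapolating it away is an established numerical technique [16]. Our hull process is inspired by the biased random walks that describe Haar-random gates [17, 18]. We replace their exact identities by a pointwise domination, which holds without designs.

## 3 Results

### 3.1 Main Theorem

We first introduce the two circuit families.

**Definition 1 (Hardware-efficient circuits).** A circuit is *hardware-efficient* if it is built from two-qubit *blocks*, placed on arbitrary pairs of qubits in arbitrary order, as follows.

- A block is any two-qubit circuit of Clifford gates and Pauli rotations.
- A *wire* is the part of a qubit line between consecutive blocks, before the first block, or after the last. Each wire begins with three single-qubit Pauli rotations, consecutive ones having different axes. Further single-qubit Cliffords and Pauli rotations may follow.

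A typical example has $R_ZR_YR_Z$ on each wire, with CNOT, CZ or Cartan blocks. The layout may be a lattice of any dimension, a tree, or all-to-all, and the depth is unrestricted.

Circuits with CZ blocks, rotations $(R_Y,R_Z)$ on each wire and the zero input state are also covered. To see this, split the last $R_Z$ angle before each CZ at random into two, and commute one part through the CZ. An additional $R_Z$ at the start acts trivially.

**Definition 2 (Rotation depth).** A circuit in $\mathcal U$ has *rotation depth* at most $d\ge1$ if the rotations after its initial layers form $d$ layers, separated by arbitrary Clifford circuits. The generators within a layer must commute and be independent, meaning that no non-empty product of them is proportional to the identity.

This includes EfficientSU2 circuits with $O(d)$ repetitions and *any* entanglement pattern.

**Theorem 1.** *Let $U\in\mathcal U$ be (a) hardware-efficient, or (b) of rotation depth $O(1)$. Let $\rho$ be a product state and $0<\varepsilon<1$. Given $U,\theta,\rho,\varepsilon$, a randomized classical algorithm runs in time $\mathrm{poly}(|U|,1/\varepsilon)$ and outputs $M=\mathrm{poly}(1/\varepsilon)$ stabilizer states $\psi_i$ and real weights $a_i$, with $\sum_i|a_i|\le\mathrm{poly}(1/\varepsilon)$, such that for **every** observable $H$,*
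$$\mathbb E\Big[\Big(\mathcal L(\theta)-\sum_{i=1}^M a_i\langle\psi_i|H|\psi_i\rangle\Big)^2\Big]\le\varepsilon^2\|H\|^2 .$$
*The expectation is over $\theta$ and the randomness of the algorithm. In case (a), the $\psi_i$ are product states and the polynomials are universal.*

The number of states does not depend on $n$. In case (a), it does not depend on the depth or connectivity either.

The proof of case (a) has three steps.

1. We enclose each Pauli path in a random *hull*, and show that hulls with a large boundary carry exponentially little variance. Their volume may be unbounded, so noise on every wire would be too expensive to remove.
2. We partition the circuit into clusters of $O(\log(1/\varepsilon))$ qubits. A local search ensures that *every* region with a small boundary contains few wires between clusters.
3. We put entanglement-breaking noise on these wires. The noisy loss is then close to a polynomial of degree $O(\log(1/\varepsilon))$ in the noise parameter, and can be extrapolated at polynomial cost.

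**Corollary 1.** *Take a polynomial-size circuit as in Theorem 1 whose loss is free of barren plateaus. Suppose that $\langle\psi|H|\psi\rangle/\|H\|$ can be estimated efficiently, to inverse-polynomial precision, for stabilizer states $\psi$. Then for any $\delta\ge1/\mathrm{poly}(n)$, a polynomial-time classical algorithm estimates the loss and all its partial derivatives to within $\delta\sqrt{\mathrm{Var}_\theta[\mathcal L]}$, with probability at least $1-\delta$.*

**Extensions.** The proof in Appendix A gives two further statements.

1. In case (a), $\rho$ may be an arbitrary unknown state. The algorithm only needs the outcomes of random single-qubit Pauli measurements on $M$ copies. These can be collected before $\theta$ and $H$ are known.
2. Every circuit in $\mathcal U$ of rotation depth $d$ can be simulated in time $\mathrm{poly}(|U|)\,(2/\varepsilon)^{O(d)}$.

### 3.2 Quantum GANs

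In a hybrid qGAN [1, 19], the generator produces bit strings $x\sim p_\theta$ and its loss is $\mathcal L_f(\theta)=\mathbb E_{x\sim p_\theta}[f(x)]$. Here $f$ is the discriminator, including its output activation. The observable $\sum_xf(x)|x\rangle\langle x|$ generally has $2^n$ Pauli terms.

A trained discriminator depends on $\theta$, so we also want a guarantee that is uniform over a class of functions. Let $k$ be a positive semidefinite kernel on $\{0,1\}^n$ with $k(x,x)\le1$. We write $\|f\|_k$ for the norm of its reproducing kernel Hilbert space.

**Corollary 2 (Simulation of qGANs).** *For any generator as in Theorem 1, a classical algorithm running in time $\mathrm{poly}(|U|,1/\varepsilon)$ outputs $\mathrm{poly}(1/\varepsilon)$ bit strings $x_i$ and weights $a_i$ such that $\hat{\mathcal L}_f=\sum_ia_if(x_i)$ satisfies*
$$\mathbb E\big[(\mathcal L_f-\hat{\mathcal L}_f)^2\big]\le\varepsilon^2\max_xf(x)^2\qquad\text{for every fixed }f,$$
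$$\mathbb E\Big[\sup_{\|f\|_k\le1}(\mathcal L_f-\hat{\mathcal L}_f)^2\Big]\le\varepsilon^2\qquad\text{for every fixed kernel }k.$$

The first bound treats the discriminator as a black box. It applies to the randomly initialized networks of [1], and equally to black-box binary optimization. It also shows that the probability of any fixed, efficiently testable event can be estimated classically, even where sampling is believed to be hard.

The second bound allows the discriminator to be optimized against the generator. It covers every maximum mean discrepancy loss with a bounded kernel, and trained discriminators of polynomially bounded kernel norm. Both bounds extend to each partial derivative by the parameter-shift rule.

### 3.3 Polynomial Subspaces

For a set $\mathcal S$ of Pauli strings, chosen independently of $\theta$, let $\mathcal L_{\mathcal S}$ be the loss obtained by deleting all terms outside $\mathcal S$ from $U^\dagger HU$.

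**Theorem 2.** *For infinitely many $n$, there are polynomial-size circuits in $\mathcal U$ with zero input state and $\|H\|=O(1)$ such that $\mathrm{Var}_\theta[\mathcal L]\ge n^{-3}$, but*
$$\mathbb E_\theta\big[(\mathcal L-\mathcal L_{\mathcal S})^2\big]\le\tfrac12\mathrm{Var}_\theta[\mathcal L]\quad\Longrightarrow\quad|\mathcal S|\ge n^{\Omega(\log n)} .$$
*This occurs (a) for a generator consisting of the initial layers alone, with a single-neuron discriminator, and (b) for a deep circuit with $H=Z_1$.*

Example (a) lies within the scope of Theorem 1. Our algorithm is therefore superpolynomially faster than any method that enumerates such a set $\mathcal S$, including low-weight truncation. Example (b) shows that, within $\mathcal U$, absence of barren plateaus does not force a polynomial Pauli subspace even for a 1-local observable.

### 3.4 Limitations

We do not obtain polynomial time for all of $\mathcal U$. In particular, Theorem 1 does not cover deep circuits with several entangling layers between consecutive rotation layers. The pairwise EfficientSU2 circuit of [1] is of this kind, although at logarithmic depth it can be sampled with matrix product states.

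Our constants are not optimized, and the proven exponent of $1/\varepsilon$ in case (a) is of order $10^5$. Large polynomial advantages therefore remain possible. Finally, like the gradient bounds of [1], our guarantees concern uniformly random generator parameters.

## 4 Conclusion and Outlook

For the circuits considered here, a mixed observable can remove a barren plateau but cannot make the initial loss classically hard. This holds even when no polynomial Pauli subspace describes the loss. A superpolynomial advantage for such a qGAN must therefore arise during training: either the generator leaves the typical parameter region, or the discriminator adapts to it beyond the kernel regime.

The main open problem is to extend Theorem 1 to all of $\mathcal U$. Theorem 2(b) shows that a fixed Pauli truncation will not suffice, even for local observables. That example is nonetheless easy to simulate by sampling its commuting qubits, so we know of no obstruction.

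## Appendix A: Proof of Theorem 1

Parts (A) and (B) reduce the theorem to two conditions on a noisy circuit. Part (C) verifies them in case (b), and Parts (D) to (H) verify them in case (a).

**(A) Pauli paths.** Propagate $P_\alpha$ backwards through the circuit. A rotation generated by $P$ fixes a string $Q$ that commutes with $P$. Otherwise we call the rotation *active*, and it maps $Q$ to $\cos\theta_j\,Q+\sin\theta_j\,iPQ$. Choosing one term at every active rotation defines a path $\gamma$, and
$$U^\dagger P_\alpha U=\sum_\gamma\Phi_\gamma(\theta)P_\gamma .$$
Here $P_\gamma$ is the final string. Up to sign, $\Phi_\gamma$ has one factor $1$, $\cos\theta_j$ or $\sin\theta_j$ for each $j$.

Distinct paths have distinct lists of factors. This is clear for paths with the same starting string. Suppose that paths from different strings had the same list. The product of their current strings would then commute with every generator it meets, and would never be proportional to the identity. The initial layers make this impossible.

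The functions $\Phi_\gamma$ are therefore orthogonal, across all $\alpha$. For fixed $\alpha$, the numbers $\mathbb E_\theta[\Phi_\gamma^2]$ form a probability distribution, in which each choice is a fair coin. Equivalently, this is the trajectory of $P_\alpha$ for uniformly random angles in $\{0,\pi/2\}$. We write $\mathbb E_\alpha$ for its expectation, and $\Delta$ for the weight of $P_\gamma$. This weight is the light-cone of [1].

**(B) Extrapolation.** We will insert noise channels with a common parameter $s$, each of which multiplies every Pauli string by either $1$ or $s$. Let $N(\gamma)$ count the factors $s$ along a path. The noisy loss is
$$\mathcal L_s=\sum_\alpha c_\alpha\sum_\gamma s^{N(\gamma)}\Phi_\gamma\,\mathrm{Tr}(P_\gamma\rho),\qquad\mathcal L_1=\mathcal L .$$
We claim that the following two conditions imply the theorem.

- **(I)** For $0\le s\le1/3$, the noisy output state is a mixture of stabilizer states that can be sampled in time $\mathrm{poly}(|U|,1/\varepsilon)$.
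- **(II)** For some integer $J=O(\log(2/\varepsilon))$ and all $\alpha$, we have $\mathbb E_\alpha\big[\mathbf 1_{N>J}\,\mathrm{Tr}(P_\gamma\rho)^2\big]\le\varepsilon^2/2$.

Take nodes $s_j=j/(3J)$ for $0\le j\le J$, with Lagrange weights $g_j=\prod_{i\ne j}(1-s_i)/(s_j-s_i)$. Then
$$\Gamma:=\sum_j|g_j|\le\sum_j\frac{(3J)^J}{j!\,(J-j)!}=\frac{(6J)^J}{J!}\le(6e)^J .$$

Let $r_N=1-\sum_jg_js_j^N$. This vanishes for $N\le J$. For $N>J$, the divided-difference formula for the interpolation error gives
$$r_N=\prod_j(1-s_j)\sum_{i=0}^{N-J-1}h_i(s_0,\dots,s_J),$$
where $h_i$ is the complete homogeneous symmetric polynomial of degree $i$. Since $\sum_{i\ge0}h_i=\prod_j(1-s_j)^{-1}$, we have $0\le r_N\le1$. Thus extrapolation does not amplify the paths that it fails to recover. Orthogonality and (II) now give
$$\mathbb E_\theta\Big[\Big(\mathcal L-\sum_jg_j\mathcal L_{s_j}\Big)^2\Big]=\sum_\alpha c_\alpha^2\,\mathbb E_\alpha\big[r_N^2\,\mathrm{Tr}(P_\gamma\rho)^2\big]\le\frac{\varepsilon^2}{2}\,\frac{\mathrm{Tr}H^2}{2^n}.\tag{1}$$

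The algorithm makes $M=\lceil2\Gamma^2/\varepsilon^2\rceil$ independent runs. In run $i$ it draws $j$ with probability $|g_j|/\Gamma$, samples $\psi_i$ at noise parameter $s_j$, and sets $a_i=\mathrm{sign}(g_j)\Gamma/M$.

For fixed $\theta$, the estimator has mean $\sum_jg_j\mathcal L_{s_j}$ and variance at most $\Gamma^2\|H\|^2/M\le\varepsilon^2\|H\|^2/2$. Adding (1) proves the claim.

We will use the single-qubit depolarizing channel $\mathcal N_s$, which multiplies $X,Y,Z$ by $s$. For $s\le1/3$ it can be implemented by measuring in a uniformly random Pauli basis. With probability $3s$ we keep the observed eigenstate, and otherwise we prepare a uniformly random Pauli eigenstate.

**(C) Bounded rotation depth.** Apply $\mathcal N_s$ to every qubit after the initial layers. Replace each later angle $\theta_j$ by $\varphi=l\pi/2$, where $l\in\{0,1,2,3\}$ is drawn with probability
$$\tfrac14\big(1+2s\cos(\theta_j-l\pi/2)\big).$$
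Then $\mathbb E[e^{i\varphi}]=se^{i\theta_j}$, so each active rotation gains a factor $s$. The noisy circuit is a random stabilizer circuit, and (I) holds. Moreover, $N=\Delta+\sum_{\ell=1}^dk_\ell$, where $k_\ell$ counts the active rotations in layer $\ell$.

Identify Pauli strings with vectors in $\mathbb F_2^{2n}$. Condition on the Clifford angles in all layers other than $\ell$. This fixes $k_\ell$, and the string leaving layer $\ell$ is uniform on an affine space of dimension $k_\ell$. The same is true of the string reaching the initial layers, since Cliffords act by invertible linear maps.

Some $k_\ell$ of its bits are therefore independent and uniform, and $\Delta$ is at least half their sum. The conditional mean of $2^{-\Delta/2}$ is thus at most
$$\Big(\frac{1+2^{-1/4}}2\Big)^{k_\ell}\le e^{-k_\ell/13}.$$
Hence $\mathbb E_\alpha[2^{-\Delta/2}e^{k_\ell/13}]\le1$ for every $\ell$. Hölder's inequality over the $d$ layers, together with $e^{1/(13d)}\le\sqrt2$, gives
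$$\mathbb E_\alpha\big[2^{-\Delta}e^{N/(13d)}\big]\le1 .$$

The initial layers send a non-identity label to each of $X,Y,Z$ with probability at most $1/2$. For a product state, averaging $\mathrm{Tr}(P_\gamma\rho)^2$ over these layers therefore gives at most $2^{-\Delta}$, as in [1]. These layers do not affect $N$. Condition (II) follows with $J=\lceil13d\ln(2/\varepsilon^2)\rceil$. This proves case (b) and the second extension.

**(D) Entangling blocks.** We turn to case (a). Call a two-qubit Clifford *entangling* unless it is a product of single-qubit gates, possibly times a SWAP. We may assume that every block is entangling for at least half of its angle choices in $\{0,\pi/2\}$.

To see this, move the fixed Cliffords of a block to its end. Suppose that some generator $P$ then has weight two, and take the first one. With the other angles fixed, its two values give $C\,C_0$ and $C\,R_P(\pi/2)\,C_0$, where $C_0$ is a product gate. The non-entangling Cliffords form a group that does not contain $R_P(\pi/2)$, so at least one of the two is entangling.

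If no generator has weight two, the block is either always entangling or consists of single-qubit gates and possibly a SWAP. In the latter case we absorb it into the wires.

**(E) Clusters.** Set $K=\lceil10^4\ln(2/\varepsilon^2)\rceil$. Form a multigraph whose vertices are the blocks and whose edges are the wires, attaching all input and output ends to one extra vertex $\infty$. For a set $S$ of blocks, let $\partial S$ be the set of wires with exactly one end in $S$.

Given a partition of the blocks into *clusters*, call a wire *cut* if it joins blocks of different clusters. Let $\mathrm{cut}(S)$ count the cut wires with both ends in $S$.

**Lemma 1.** *In time $4^K\mathrm{poly}(|U|,K)$ one can find a partition such that each cluster acts on at most $K/2$ qubits, and*
$$\mathrm{cut}(S)\le|\partial S|\qquad\text{whenever }|\partial S|\le K .$$

*Proof.* Start with singleton clusters. While some $S$ has $|\partial S|\le K$ and $\mathrm{cut}(S)>|\partial S|$, remove its blocks from their clusters and make $S$ a new cluster. This restores $\mathrm{cut}(S)$ wires and cuts at most $|\partial S|$ new ones. The number of cut wires strictly decreases, so there are $O(|U|)$ rounds.

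Every cluster is always contained in a set with boundary at most $K$. A qubit line that meets such a set enters and leaves it through distinct boundary wires. Hence at most $K/2$ lines meet it.

It remains to find a violating set. For an edge set $F$ separating a vertex $v$ from $\infty$, let $R(F)$ be the set of vertices reachable from $v$ after deleting $F$. We use the following facts about *important cuts* [15]:

- For every separating $F$ there is an important cut $F'$ with $|F'|\le|F|$ and $R(F')\supseteq R(F)$.
- There are at most $4^K$ important cuts of size at most $K$, and they can be listed in time $4^K$ times a polynomial.

Both $\mathrm{cut}(S)$ and $|\partial S|$ are additive over the connected components of $S$. If there is a violating set, there is therefore a connected one, $S$. For $v\in S$ we have $R(\partial S)=S$. Apply the first fact to $F=\partial S$ and put $S'=R(F')$. Then
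$$\mathrm{cut}(S')\ge\mathrm{cut}(S)>|\partial S|\ge|F'|\ge|\partial S'| .$$
So it suffices to test the important cuts of each block $v$. ∎

Insert $\mathcal N_s$ on every cut wire, and at the start and end of every qubit line. For $s\le1/3$, each of these channels measures its qubit and prepares a pure state.

After the first measurements, the state is therefore always a tensor product of single-qubit states and one state per cluster. We simulate the gates in their original order, using vectors of dimension at most $2^{K/2}$. The output is a product of Pauli eigenstates, which proves (I). The input $\rho$ enters only through one round of random Pauli measurements.

**(F) One step of a path.** On a wire, the path moves among $X,Y,Z$ by a doubly stochastic matrix. Each rotation averages the two labels other than its axis. Three rotations as in Definition 1 send any label to a permutation of $(\frac14,\frac14,\frac12)$ or $(\frac38,\frac38,\frac14)$. Further doubly stochastic factors preserve these bounds, so *every entry of a wire matrix lies in* $[\frac14,\frac12]$.

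Consider one block together with its two input wires, and let $T(Q\to Q')$ be the backward transition matrix on two-qubit strings. It is doubly stochastic and fixes the identity. For one output wire $e$ of the block, define
$$u(Q')=\sum_{\mathrm{supp}\,Q\subseteq\{e\}}T(Q\to Q').$$
Put $x=8/7$ and $\mu=224/223$.

**Lemma 2.** *There is a probability distribution $\pi$ on subsets $B$ of the two input wires such that*
$$u(Q')\le\bar u(Q'):=\sum_{B\supseteq\mathrm{supp}\,Q'}\pi(B),\qquad\sum_B\pi(B)\,x^{|B|-1}\le\mu^{-1}.$$

*Proof.* Fix the Clifford angles of the block. If it is not entangling, then $u$ is the indicator of the strings supported on one input wire. We put all of $\pi$ on that wire, and the second sum equals $1$.

Suppose that it is entangling. The images of $X_e$ and $Z_e$ anticommute on exactly one qubit, and they are not both trivial on the other. Up to signs and exchange of the qubits, the three non-identity images are therefore
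$$\sigma_1\otimes I,\qquad\sigma_2\otimes\tau,\qquad\sigma_3\otimes\tau,$$
where $\{\sigma_1,\sigma_2,\sigma_3\}=\{X,Y,Z\}$ and $\tau\ne I$. After the two wires, $u$ satisfies:

- $u=1$ on the identity;
- $u\le\frac12$ on strings whose support is the first wire;
- $u=0$ on strings whose support is the second wire;
- $u\le(1-\frac14)\cdot\frac12=\frac38$ on strings of weight two.

We give probability $\frac12$ to the empty set, $\frac18$ to the first wire, and $\frac38$ to both wires. Then $u\le\bar u$, and the second sum is
$$\frac1{2x}+\frac18+\frac{3x}8=\frac{111}{112}.$$
Finally, average over the angles of the block. By (D), the second sum is at most $223/224$. ∎

**(G) The hull.** We process the output wires first, and then the blocks in reverse order, each together with its input wires. Let $Q_t$ be the string after $t$ blocks. We construct random sets of wires $A_t\supseteq\mathrm{supp}\,Q_t$, starting from $A_0=\mathrm{supp}\,P_\alpha$. At each block there are three cases.

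1. If neither output wire is in the current set, the set is unchanged.
2. If both are, we replace them by both input wires.
3. If exactly one is, we call the block a *boundary block*. Let $Q'$ be the part of the path on its input wires after this step. We replace the output wire by a set $B\supseteq\mathrm{supp}\,Q'$, drawn with probability $\pi(B)/\bar u(Q')$.

The *hull* is the set of all wires that appear in some $A_t$. For a history $\mathbf A=(A_0,\dots,A_t)$, let $\Pi(\mathbf A)$ be the product of the factors $\pi(B)$ at its boundary blocks. We claim that
$$\Pr[\mathbf A,\ Q_t=Q]\le2^{-|A_0|}\,\Pi(\mathbf A)\,\mathbf 1[\mathrm{supp}\,Q\subseteq A_t].\tag{2}$$
For $t=0$, this holds because wire matrices have entries at most $\frac12$. Case 1 is immediate, and case 2 follows from double stochasticity. In case 3, summing over the previous label gives the factor $u(Q')\,\pi(B)/\bar u(Q')\le\pi(B)$. This proves (2) by induction.

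The weights $\Pi$ define a Markov chain on sets of wires. Let $b$ be the total number of boundary blocks, and let $A_*$ be the final set. Applying Lemma 2 at each step gives
$$\sum_{\mathbf A}\Pi(\mathbf A)\,\mu^{b}x^{|A_*|}\le x^{|A_0|}.$$

Set $\lambda=(3/4)^{11}$, so that $\mu(1+3\lambda)<1.132<x$. The sum of $\lambda^{\mathrm{weight}}$ over all strings supported in $A_*$ equals $(1+3\lambda)^{|A_*|}$. By (2),
$$\mathbb E_\alpha\big[\lambda^\Delta\mu^{\,b+|A_0|+|A_*|}\big]\le(\mu x/2)^{|A_0|}\le1,$$
where the expectation now includes the hull.

Define $D=4b+|A_0|+|A_*|$. The last inequality implies $\mathbb E_\alpha[\lambda^\Delta\mu^{D/4}]\le1$. We apply Jensen's inequality to the eleventh root and use $\ln\mu>44\cdot10^{-4}$, which gives
$$\mathbb E_\alpha\big[(3/4)^\Delta e^{D/10^4}\big]\le1.\tag{3}$$

**(H) Tail bound.** We first show that $D\le K$ implies $N\le2K$. Let $S$ be the set of blocks with an output wire in the hull. By construction, every block at either end of a hull wire belongs to $S$.

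A block of $S$ that is not a boundary block has all four wires in the hull. Its wires can therefore lie in $\partial S$ only if they are input or output wires of the circuit. It follows that
$$|\partial S|\le4b+|A_0|+|A_*|=D .$$
If $D\le K$, Lemma 1 gives $\mathrm{cut}(S)\le K$. The path is trivial outside the hull, so
$$N\le\mathrm{cut}(S)+|A_0|+|A_*|\le2K .$$

Next, we bound the overlap with an *arbitrary* state $\rho$, adapting an argument of [5]. Condition on the path outside the input wires of the circuit, which fixes $N$ and $\Delta$. The $\Delta$ final non-identity labels are independent. By (F), each is distributed as a mixture that is uniform on $\{X,Y,Z\}$ with probability $3/4$.

Let $B$ be the set of positions drawn uniformly, and let $Q$ be the string on the other qubits. The mean of $\mathrm{Tr}(P_\gamma\rho)^2$ over the labels in $B$ is at most
$$3^{-|B|}\sum_{P\in\{I,X,Y,Z\}^B}\mathrm{Tr}\big((P\otimes Q)\rho\big)^2=(2/3)^{|B|}\,\big\|\mathrm{Tr}_{B^c}\big((I\otimes Q)\rho\big)\big\|_2^2\le(2/3)^{|B|}.$$
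The last step holds because the partial trace has trace norm at most one. Averaging over $B$ gives $(\frac34\cdot\frac23+\frac14)^\Delta=(3/4)^\Delta$.

Combining these two facts with (3), we obtain
$$\mathbb E_\alpha\big[\mathbf 1_{N>2K}\,\mathrm{Tr}(P_\gamma\rho)^2\big]\le\mathbb E_\alpha\big[\mathbf 1_{N>2K}(3/4)^\Delta\big]\le\mathbb E_\alpha\big[\mathbf 1_{D>K}(3/4)^\Delta\big]\le e^{-K/10^4}\le\frac{\varepsilon^2}2 .$$
This is (II) with $J=2K$. It proves case (a) and the first extension. ∎

**Proof of Corollary 1.** By the parameter-shift rule, the loss and its $m$ partial derivatives are determined by the losses at $\theta$ and $\theta\pm\frac\pi2e_j$. Each of these $2m+1$ points is uniformly distributed modulo $2\pi$. Apply Theorem 1 to each, with
$$\varepsilon^2\le\frac{\delta^3\,\mathrm{Var}_\theta[\mathcal L]}{8(2m+1)\|H\|^2}.$$
By Markov's inequality and a union bound, all errors are at most $\frac\delta2\sqrt{\mathrm{Var}_\theta[\mathcal L]}$, except with probability $\delta/2$. Since $\sum_i|a_i|$ is polynomial, inverse-polynomial estimates of $\langle\psi_i|H|\psi_i\rangle/\|H\|$ suffice for the remaining half of the error and failure probability. ∎

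**Proof of Corollary 2.** Obtain $x_i$ by simulating a computational-basis measurement of $\psi_i$. This leaves the mean of the estimator unchanged, and its variance is at most $\Gamma^2\max_xf(x)^2/M$. The first bound follows from (1).

For the second, write $k(x,y)=\sum_r\phi_r(x)\phi_r(y)$. The supremum then equals $\sum_r(\mathcal L_{\phi_r}-\hat{\mathcal L}_{\phi_r})^2$. By (1), the mean squared biases sum to at most
$$\frac{\varepsilon^2}2\,2^{-n}\sum_xk(x,x)\le\frac{\varepsilon^2}2 .$$
The variances sum to at most $\Gamma^2\max_xk(x,x)/M\le\varepsilon^2/2$. ∎

## Appendix B: Proof of Theorem 2

In both examples, the initial layers apply $R_Y$ and then $R_Z$ to $|0\rangle$. A label $Z$ reaching these layers contributes a factor $1/2$ to the second moment of the loss, and a label $X$ contributes $1/4$.

**(A) A counting bound.** By orthogonality of paths, $\mathbb E[\mathcal L^2]$ is a sum of non-negative contributions, one for each final string. The error $\mathbb E[(\mathcal L-\mathcal L_{\mathcal S})^2]$ is the sum over strings outside $\mathcal S$. The hypothesis therefore forces $\mathcal S$ to carry at least half of the total.

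In both examples, each final string determines a set $S$. Under the normalized contributions, $S$ contains each of its possible elements independently, with probability $q\le n^{-1/2}$. Its mean size is $\bar s=\Omega(\log n)$.

By Chebyshev's inequality, the sets with $|S|<\bar s/2$ have total probability at most $4/\bar s$. Every other set has probability at most $q^{\bar s/2}$. Hence
$$|\mathcal S|\ge\Big(\frac12-\frac4{\bar s}\Big)q^{-\bar s/2}=n^{\Omega(\log n)} .$$
It remains to construct the two examples.

**(B) A single neuron.** Let $z_i=(-1)^{x_i}$, choose $t$ with $\sin^2t=\tau:=(\ln n)/n$, and set
$$f(x)=\cos\Big(t\sum_iz_i\Big)+\sin\Big(t\sum_iz_i\Big).$$
Expanding $\prod_i(\cos t+\mathrm iz_i\sin t)$ shows that the coefficient of $Z_S$ has square $\tau^{|S|}(1-\tau)^{n-|S|}$. Its contribution to the second moment is $(\tau/2)^{|S|}(1-\tau)^{n-|S|}$. Thus
$$\mathrm{Var}_\theta[\mathcal L]=(1-\tau/2)^n-(1-\tau)^n=\Theta(n^{-1/2}).$$
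Part (A) applies with $q=\tau/(2-\tau)$ and $\bar s\ge(\ln n)/2$.

**(C) A single-qubit observable.** Let $L=2^k$, and place a qubit at each internal node of a complete binary tree with $L$ leaves. For a leaf $a\in\{0,1\}^k$, let $\xi_a$ act on each ancestor of $a$ by $X$ or $Z$, according to the direction taken there. These strings have weight $k$ and anticommute pairwise. Add $kL$ further qubits, so that $n=(k+1)L-1$.

A rotation generated by $\mathrm i\xi_a\xi_{a'}$ exchanges $\xi_a$ and $\xi_{a'}$ with probability $1/2$ along a path. It fixes every other $\xi_c$. A *mixer* applies such rotations to all pairs that differ only in the first bit, then to all pairs that differ only in the second bit, and so on. It makes the leaf index uniform, whatever its previous value.

Fix two distinct leaves $a_0,a_1$. In backward order, the circuit consists of:

1. a Clifford circuit that maps $Z_1$ to $\xi_{a_0}$;
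2. for each added qubit $j$, a mixer followed by a rotation generated by $\mathrm i\xi_{a_0}\xi_{a_1}\otimes Z_j$;
3. one more mixer, and the initial layers.

Until it reaches the initial layers, the path always has the form $\xi_a\otimes Z_S$. Round $j$ adds $j$ to $S$ with probability $\frac2L\cdot\frac12=\frac1L$, independently of the earlier rounds. The final index $a$ is independent of $S$.

The contribution of $S$ is therefore $\kappa\,(2L)^{-|S|}(1-1/L)^{kL-|S|}$, where $\kappa\ge4^{-k}$ does not depend on $S$. The loss has mean zero, so
$$\mathrm{Var}_\theta[\mathcal L]=\kappa\Big(1-\frac1{2L}\Big)^{kL}\ge8^{-k}\ge n^{-3}.$$
Part (A) applies with $q=1/(2L-1)$ and $\bar s\ge k/2$. ∎
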